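# A SHORT PROOF OF ZASLAVSKI'S THEOREM ON THE EXTRAGRADIENT ALGORITHM WITH SUMMABLE ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaslavski proved that all but an explicitly bounded number of extragradient iterates with summable errors approximately solve a variational inequality in a Hilbert space. The theorem assumes that the operator is Lipschitz on bounded sets, that solutions exist and satisfy Minty's inequality, and that the step sizes are sufficiently small and bounded away from zero. We give a short, self-contained proof. One induction, based on the triangle inequality in a product space, bounds both the iterates and the sum of the squared residuals. It also improves the constants.

**Keywords.** Approximate solution, Extragradient method, Summable errors, Variational inequality.

**2020 Mathematics Subject Classification:** 47H05, 47H14, 65K15.

## 1. Introduction

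Korpelevich's extragradient method [7] is one of the basic algorithms for variational inequalities; see [3, 6, 9, 10] for its theory and [5, 13, 14] for versions with errors. Zaslavski [14, Theorem 4.1] bounded the number of iterates that can fail to be approximate solutions when the errors are summable. This note gives a simpler proof of that theorem, with slightly weaker hypotheses and smaller bounds. The only result used without proof is Lemma 1.1.

Throughout, $X$ is a real Hilbert space, $B(x,r)$ is the closed ball with center $x$ and radius $r$, and $C\subset X$ is nonempty, closed and convex. We need two textbook properties of the metric projection [2].

**Lemma 1.1.** *Every $a\in X$ has a unique nearest point $P_C(a)$ in $C$. For all $a,b\in X$ and $\xi\in C$,*

$$\|P_C(a)-P_C(b)\|\le\|a-b\|,\qquad \langle a-P_C(a),\,\xi-P_C(a)\rangle\le 0.$$

Fix $f:X\to X$. The solutions of the variational inequality and, for $\epsilon>0$, its $\epsilon$-approximate solutions form the sets

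$$S=\{x\in C:\ \langle f(x),\xi-x\rangle\ge0\ \text{ for all }\xi\in C\},$$

$$S_\epsilon=\{x\in C:\ \langle f(x),\xi-x\rangle\ge-\epsilon\|\xi-x\|-\epsilon\ \text{ for all }\xi\in C\}.$$

As in [14], we assume throughout that the solutions satisfy Minty's inequality

$$\langle f(\xi),\xi-u\rangle\ge0\quad\text{for all }\xi\in C,\ u\in S. \tag{1.1}$$

Every mapping that is monotone or pseudo-monotone on $C$ has this property.

With step sizes $\tau_k>0$ and error levels $\Delta_k\ge0$, the extragradient algorithm produces points $x_k,y_k\in X$ such that, for $k=0,1,\dots$,

$$\|y_k-P_C(x_k-\tau_kf(x_k))\|\le\Delta_k,\qquad \|x_{k+1}-P_C(x_k-\tau_kf(y_k))\|\le\Delta_k. \tag{1.2}$$

These points may lie outside $C$. We call $x_k-y_k$ the residual.

The usual treatment of summable errors has three stages. One derives a perturbed inequality for the squared distance to a solution, proves that the iterates are bounded, and then sums the perturbed inequality, using the bound to control its error terms. This is the pattern of quasi-Fejér analysis [4]. It appears in [8] for fixed point iterations, and in [5] for the monotone extragradient method with errors inside the projections. The proof in [14] also follows it, taking the perturbed inequality from [13]. That proof must then discard an initial segment of the sequence in order to pass from exact residuals to computed ones.

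Here we instead put $x_k-u$, where $u\in S$, and all earlier residuals, suitably scaled, into a single vector. An exact step does not lengthen this vector, and the errors move it by at most $2\Delta_k$. Its length therefore bounds the iterates and the computed residuals together. No perturbed inequality for squared distances, separate summation argument or initial segment is needed. In addition, one inequality, (2.1), yields both the estimate for an exact step and a point of $S_\epsilon$ near $x_k$. This replaces the last chain of estimates in [14].

The one-step estimates in Sections 2 and 3 are classical, as is the comparison of an inexact step with an exact one. Bounds of the form "initial distance plus total error" are also known in other settings. They are obtained from Gronwall-type lemmas for evolution equations in [11] and for proximal gradient methods in [12], and one appears for the broximal point method in [1]. The contribution of this note is the direct argument of Section 4.

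## 2. Auxiliary Results

The following two estimates concern the first projection in an extragradient step. The view of the projected point as an approximate solution is familiar from [9].

**Lemma 2.1.** *Let $x\in X$ and $\tau,L>0$. Put $v=P_C(x-\tau f(x))$ and $r=\|x-v\|$, and suppose that $\|f(x)-f(v)\|\le Lr$. Then, for every $\xi\in C$,*

$$\tau\langle f(v),\xi-v\rangle\ge\langle x-v,\xi-v\rangle-\tau Lr\|\xi-v\|, \tag{2.1}$$

$$\langle f(x),\xi-x\rangle\ge-\tau^{-1}r\|\xi-x\|-r\|f(x)\|. \tag{2.2}$$

*Proof.* Lemma 1.1 gives

$$\tau\langle f(x),\xi-v\rangle\ge\langle x-v,\xi-v\rangle.$$

Replacing $f(x)$ by $f(v)$ changes the left side by at most $\tau Lr\|\xi-v\|$, which proves (2.1). For (2.2), observe that the left side is at most $\tau\langle f(x),\xi-x\rangle+\tau r\|f(x)\|$, while the right side equals $\langle x-v,\xi-x\rangle+r^2\ge-r\|\xi-x\|$. □

## 3. Exact Iterates

An exact step satisfies Korpelevich's inequality [7]. We include the standard argument; compare [6, Chapter 12] and [10].

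**Lemma 3.1.** *Under the assumptions of Lemma 2.1, let $z=P_C(x-\tau f(v))$ and $u\in S$. Then*

$$\|z-u\|^2+(1-\tau^2L^2)\|x-v\|^2\le\|x-u\|^2.$$

*Proof.* Apply in turn Lemma 1.1, then (1.1) with $\xi=v$, and then (2.1) with $\xi=z$:

$$\langle x-z,z-u\rangle\ge\tau\langle f(v),z-u\rangle\ge\tau\langle f(v),z-v\rangle\ge\langle x-v,z-v\rangle-\tau Lr\|z-v\|.$$

Doubling both ends and adding $\|x-z\|^2$ gives

$$\|x-u\|^2-\|z-u\|^2\ge r^2+\|z-v\|^2-2\tau Lr\|z-v\|\ge(1-\tau^2L^2)r^2.\qquad\square$$

## 4. Inexact Iterates With Summable Errors

We now prove the main result, still under the standing assumption (1.1). Remark 4.2 checks that it contains all of [14, Theorem 4.1].

**Theorem 4.1.** *Let $\Delta_k\ge0$ have finite sum $\Delta=\sum_{k=0}^\infty\Delta_k$. Let $M_0,M_1,L>0$ and put $R=3M_0+2\Delta$. Suppose that $S\cap B(0,M_0)\ne\emptyset$ and that*

$$f(B(0,R))\subset B(0,M_1),\qquad f\text{ is }L\text{-Lipschitz on }B(0,R+M_1). \tag{4.1}$$

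*Let $0<\tilde\tau\le\tau_*\le1$ and $q:=\tau_*L<1$. Let $\{x_k\}$ and $\{y_k\}$ satisfy (1.2), with all $\tau_k\in[\tilde\tau,\tau_*]$ and with $\|x_0\|\le M_0$.*

*(a) We have $\|x_k\|\le R$ for all $k$, and*

$$\sum_{k=0}^\infty\|x_k-y_k\|^2\le\frac{(2M_0+2\Delta)^2}{1-q^2}. \tag{4.2}$$

*In particular, for every $\epsilon_0>0$,*

$$\operatorname{Card}\{k\ge0:\ \|x_k-y_k\|>\epsilon_0\}\le\frac{(2M_0+2\Delta)^2}{\epsilon_0^2(1-q^2)}. \tag{4.3}$$

*(b) Let $\epsilon,\epsilon_0>0$ satisfy $2\epsilon_0(\tilde\tau^{-1}+M_1+L)\le\epsilon$. If $\Delta_k\le\epsilon_0$ and $\|x_k-y_k\|\le\epsilon_0$, then*

$$\langle f(x_k),\xi-x_k\rangle\ge-\epsilon\|\xi-x_k\|-\epsilon\quad\text{for all }\xi\in C, \tag{4.4}$$

*and $S_\epsilon\cap B(x_k,\epsilon)\ne\emptyset$.*

*Proof.* (a) Fix $u\in S\cap B(0,M_0)$ and put $\sigma=\sqrt{1-q^2}$. Denote the exact step from $x_k$ by

$$v_k=P_C(x_k-\tau_kf(x_k)),\qquad z_k=P_C(x_k-\tau_kf(v_k)).$$

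Give $X^{k+1}$ the norm $\|(a_0,\dots,a_k)\|=(\sum_i\|a_i\|^2)^{1/2}$, and define

$$w_k=\big(x_k-u,\ \sigma(x_{k-1}-y_{k-1}),\ \dots,\ \sigma(x_0-y_0)\big)\in X^{k+1}.$$

We prove by induction that

$$\|w_k\|\le2M_0+2\sum_{i<k}\Delta_i. \tag{4.5}$$

This is true for $w_0=x_0-u$. Suppose that it holds for some $k$. Then $\|x_k-u\|+\Delta_k\le2M_0+2\Delta$, so $\|x_k\|\le R$ and $\|f(x_k)\|\le M_1$. Since $u=P_C(u)$ and $\tau_k\le1$, we have $\|v_k-u\|\le\|x_k-u\|+M_1$. Also $\|y_k-v_k\|\le\Delta_k$. Hence $x_k$, $v_k$ and $y_k$ lie in $B(0,R+M_1)$, where $f$ is $L$-Lipschitz.

Since $\sigma^2\le1-\tau_k^2L^2$, Lemma 3.1 shows that the vector

$$w'=\big(z_k-u,\ \sigma(x_k-v_k),\ \sigma(x_{k-1}-y_{k-1}),\ \dots,\ \sigma(x_0-y_0)\big)\in X^{k+2}$$

satisfies $\|w'\|\le\|w_k\|$. It differs from $w_{k+1}$ only in the first two coordinates. By (1.2) and the nonexpansiveness of $P_C$, the two differences have norms

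$$\|x_{k+1}-z_k\|\le\Delta_k+\tau_k\|f(y_k)-f(v_k)\|\le(1+q)\Delta_k,\qquad \sigma\|y_k-v_k\|\le\sigma\Delta_k.$$

As $(1+q)^2+\sigma^2=2+2q\le4$, the triangle inequality gives

$$\|w_{k+1}\|\le\|w'\|+2\Delta_k\le\|w_k\|+2\Delta_k.$$

This completes the induction, and with it the proof that $\|x_k\|\le R$ for all $k$.

By (4.5), $\sigma^2\sum_{i<k}\|x_i-y_i\|^2\le(2M_0+2\Delta)^2$ for every $k$, which proves (4.2). Each index counted in (4.3) contributes more than $\epsilon_0^2$ to the sum in (4.2), so (4.3) follows.

(b) Put $r=\|x_k-v_k\|$. Then $r\le\epsilon_0+\Delta_k\le2\epsilon_0$, and so

$$r(\tau_k^{-1}+M_1+L)\le\epsilon.$$

The proof of (a) shows that $\|f(x_k)\|\le M_1$ and that Lemma 2.1 applies with $x=x_k$ and $\tau=\tau_k$. Thus (2.2) gives (4.4), and (2.1) gives

$$\langle f(v_k),\xi-v_k\rangle\ge-r(\tau_k^{-1}+L)\|\xi-v_k\|\ge-\epsilon\|\xi-v_k\|\quad\text{for all }\xi\in C.$$

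Hence $v_k\in S_\epsilon$. Finally, $\|x_k-v_k\|=r\le\tau_k\epsilon\le\epsilon$. □

**Remark 4.2.** Theorem 4.1 of [14] imposes the two conditions in (4.1) on larger balls, of radii $3M_0+4\Delta+1$ and $3M_0+M_1+4\Delta+1$. It also requires $M_0\ge1$, $\tilde\tau<\tau_*$, $\Delta_k\in(0,1)$, $\epsilon\in(0,1)$,

$$2\epsilon_0(6\tilde\tau^{-1}+2M_1+2L)<\epsilon,$$

and $\Delta_k\le\epsilon_0/2$ for all $k\ge n_0$. Under its hypotheses, therefore, part (a) applies, and part (b) applies to every $k\ge n_0$ with $\|x_k-y_k\|\le\epsilon_0$.

The conclusions of that theorem are those of (b) for these indices, the bound $\|x_k\|\le3M_0+4\Delta$, and

$$\operatorname{Card}\{k\ge0:\ \|x_k-y_k\|>\epsilon_0\}\le n_0+\frac{4\big((2M_0+4\Delta)^2+4\Delta(2M_0+4\Delta+1)\big)}{\epsilon_0^2(1-q^2)}.$$

Both bounds follow from (a). Indeed, (4.3) removes the term $n_0$ and reduces the other term by a factor of at least four. Taking $\Delta=0$ in (a) also recovers the norm and cardinality bounds for exact iterates in [14, Theorem 3.1].

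## Statements and Declarations

No data were used in this note.

## References

[1] A. Abdikarimova, A. Mahran, and P. Richtárik. Convergence guarantees for the broximal point method under perturbations. arXiv:2611.01933, 2026.

[2] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Second edition, Springer, Cham, 2017.

[3] Y. Censor, A. Gibali, and S. Reich. The subgradient extragradient method for solving variational inequalities in Hilbert space. *Journal of Optimization Theory and Applications*, 148:318–335, 2011.

[4] P. L. Combettes. Quasi-Fejérian analysis of some optimization algorithms. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pages 115–152. Elsevier, Amsterdam, 2001.

[5] Q.-L. Dong, A. Gibali, D. Jiang, and Y. Tang. Bounded perturbation resilience of extragradient-type methods and their applications. *Journal of Inequalities and Applications*, 2017. arXiv:1711.01937.

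[6] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, New York, 2003.

[7] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 12:747–756, 1976.

[8] J. Liang, J. Fadili, and G. Peyré. Convergence rates with inexact non-expansive operators. *Mathematical Programming*, 159:403–434, 2016.

[9] R. D. C. Monteiro and B. F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM Journal on Optimization*, 20:2755–2787, 2010.

[10] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 15:229–251, 2004.

[11] R. H. Nochetto, G. Savaré, and C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Communications on Pure and Applied Mathematics*, 53:525–589, 2000.

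[12] M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. In *Advances in Neural Information Processing Systems 24*, 2011.

[13] A. J. Zaslavski. The extragradient method for solving variational inequalities in the presence of computational errors. *Journal of Optimization Theory and Applications*, 153:602–618, 2012.

[14] A. J. Zaslavski. The extragradient algorithm for variational inequalities with summable errors. *Applicable Nonlinear Analysis*, 3(2):106–113, 2026.
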